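# Lifted Laplacians and an optimal Cheeger type inequality for synchronization over matrix groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worst-case guarantee is obtained for synchronization over any closed group of invertible matrices, compact or not. If some potential has frustration at most $\epsilon$, then a potential of frustration $O(\epsilon^{1/9}+\bar g/\log(1/\epsilon))$ can be found in time polynomial in $1/\epsilon$ and the size of the graph. Here $\bar g$ is the mean departure of the measurements from unitarity. The constant depends only on the size of the matrices, and neither a spectral gap nor a noise model is assumed. The guarantee follows from a Cheeger type inequality for a lifted Laplacian. The logarithmic term is optimal: for $SL_n$ and $GL_n$ with $n\ge2$, it is NP-hard to improve it by more than a constant factor. For rigid motions and for ranking from cardinal comparisons, the same algorithm has a polynomial rate.

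## 1. Introduction

Synchronization is the problem of assigning an element $v_i$ of a group $\Gamma$ to each node of a graph, given measurements $s_{ij}\approx v_iv_j^{-1}$ on its edges. Non-compact groups appear as soon as the measurements involve scales or positions. Examples are dilations in ranking [1], rigid motions in robotics [2], and $SL_4$ in three-dimensional reconstruction [3]. This paper asks what can be guaranteed for such groups when both the graph and the errors are arbitrary.

For orthogonal matrices, Bandeira, Singer and Spielman [4] bounded the frustration by the least eigenvalues of the connection Laplacian, divided by the spectral gap of the graph. Fanuel and Suykens [1] moved beyond compact groups and proved a Cheeger type inequality for dilations, which loses a factor equal to the number of nodes. They also defined a deformed Laplacian for arbitrary invertible matrices, but gave no inequality for it. That operator is a sheaf Laplacian in the sense of Hansen and Ghrist [5], who raised the question of Cheeger inequalities in this setting. The recent inequalities of [6] allow anisotropic weights, while the transport along the edges remains orthogonal.

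Among algorithms, SE-Sync [2] is exact for rigid motions below a noise threshold, and the contraction method [7] treats Cartan motion groups. FAST-Sync [8] applies to every matrix Lie group and is assessed empirically. To our knowledge, no polynomial-time method was known to find a nearly consistent potential whenever one exists, uniformly over all graphs, even for $SL_2(\mathbb R)$.

We give such a method and determine the best possible rate. Errors are measured by the mean residual, truncated at one.

- *Guarantee.* For every closed $\Gamma\subseteq GL_n(\mathbb C)$, an instance of frustration at most $\epsilon$ can be solved with frustration $C(\epsilon^{1/9}+\bar g/\log(1/\epsilon))$, where $C$ depends only on $n$ (Theorem 2).
- *Optimality.* If $n\ge2$ and $\Gamma$ contains $SL_n(\mathbb R)$, it is NP-hard to reach frustration $cg/\log(1/\epsilon)$ when all measurements are within $g$ of being unitary. This holds even if some potential has every residual at most $\epsilon$ (Theorem 3).

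Thus any fixed deformation away from the unitary case, however small, turns a polynomial rate into a logarithmic one.

Guarantees of this form are called robust in the theory of constraint satisfaction, where the finite-domain case is classified [9]. An inverse logarithmic rate is known there for Horn formulas, and its optimality was derived from Unique Games [10]. The closest algorithms to ours are those for unique games with $k$ labels, which turn $\epsilon$ into $O(\sqrt{\epsilon\log k})$ [11, 12]. They do not apply directly. Restricting the group to a ball of radius $R$ spoils a fraction of order $1/R$ of the edges and leaves $e^{\Theta(R)}$ labels, so the resulting bound is a constant for every $R$.

We therefore separate the two sources of error. A linear program absorbs the boundary of the ball, and this error enters the rounding linearly. A semidefinite program, which does not pay for the boundary, supplies randomness shared by neighboring nodes. The rounding combines the Gaussian thresholds of [11, 12] with correlated sampling as in [13]. The analysis of the linear program uses an explicit form of Yu's property A [14], whose quantitative theory for Lie groups is developed in [15].

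The paper is organized as follows. Section 2 defines the frustration, the lifted Laplacian and the algorithm. Section 3 contains the Cheeger type inequality and its consequences, and Section 4 shows that the rate is optimal. The proofs are collected in Appendix A.

## 2. Lifted Laplacians and synchronization

### 2.1. Preliminaries

Let $\mathcal G=(V,E)$ be a graph with $N$ nodes and symmetric weights $w_{ij}>0$. The set $E$ contains both orientations $[i,j]$ and $[j,i]$ of each edge. The mean of a function on $E$ is
$$\langle F_{ij}\rangle=\frac1{\operatorname{vol}(\mathcal G)}\sum_{[i,j]\in E}w_{ij}F_{ij},\qquad \operatorname{vol}(\mathcal G)=\sum_{[i,j]\in E}w_{ij}.$$

Let $\Gamma$ be a closed subgroup of $GL_n(\mathbb C)$. The letters $C$ and $c$ denote positive constants depending only on $n$. We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_F$ for its Frobenius norm.

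Let $d$ be the left-invariant Riemannian distance on $GL_n(\mathbb C)$ in which a path has length $\int\|z^{-1}\dot z\|_F\,dt$, and put $|z|=d(I,z)$. Up to constants, $\min(1,|z|)$ equals $\min(1,\|z-I\|_F)$. The *dilation* of a matrix is
$$\delta(z)=\log\max(\|z\|,\|z^{-1}\|).$$
It vanishes exactly on unitary matrices, and it is unchanged by multiplication by a unitary matrix on either side. Moreover,
$$\delta(zz')\le\delta(z)+\delta(z'),\qquad \delta(z^{-1})=\delta(z)\le|z|,\qquad |y^{-1}zy|\le e^{2\delta(y)}|z|.\tag{1}$$

The data are measurements $s_{ij}=s_{ji}^{-1}\in\Gamma$, and their mean dilation is $\bar g=\langle\delta(s_{ij})\rangle$. For the dilation Laplacian of [1] with comparisons $a_{ij}=\pm1$, we have $s_{ij}=e^{ga_{ij}}$, so that $\bar g$ is the deformation parameter $g$. The general deformed Laplacian of [1] corresponds to $s_{ij}=T_{[j,i]}^{-1}T_{[i,j]}$.

### 2.2. Motivations, frustration and upsets

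**Definition 1 (Frustration).** The residuals of a potential $v\in\Gamma^N$ are $r_{ij}(v)=|s_{ij}v_jv_i^{-1}|$. Its frustration and its fraction of upsets at tolerance $t$ are
$$\eta(v)=\big\langle\min(1,r_{ij}(v))\big\rangle,\qquad \mathrm{ups}_t(v)=\big\langle \mathbf 1_{r_{ij}(v)>t}\big\rangle .$$
The frustration constant is $\eta_\Gamma=\inf_v\eta(v)$.

These quantities are invariant under the global symmetry $v_i\mapsto v_ih$. For $0<t\le1$, they satisfy
$$t\,\mathrm{ups}_t(v)\le\eta(v)\le t+\mathrm{ups}_t(v).\tag{2}$$

For unitary groups, $\eta$ is the usual $\ell^1$-frustration up to constants. For dilations, it differs from the $\ell^1$-frustration of [1] in two ways. An edge is not discounted when $v_i$ and $v_j$ are small, and an outlier costs at most one.

The least eigenvalue of the dilation Laplacian does not control $\eta_\Gamma$ in either direction. Fix $g>0$.

- On a directed cycle, the eigenvalue is $2\cosh g-2$, while $\eta_\Gamma\le1/N$.
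- Attach $m$ directed triangles to the last node of a directed path with $m$ nodes. Then $\eta_\Gamma\ge\min(1,g)/4$. The test vector equal to $e^{-gk}$ at the $k$-th node of the path, and to zero elsewhere, shows that the eigenvalue tends to zero as $m\to\infty$.

We therefore introduce a different operator.

### 2.3. The lifted Laplacian

Fix a radius $R\ge1$, and set
$$B=\{y\in\Gamma:\delta(y)\le R\},\qquad \rho=e^{-3R},\qquad \sigma=e^{-4R}.$$
Let $\Omega\subseteq B$ be a finite set such that every $y\in B$ is within distance $\sigma$ of a point $[y]\in\Omega$. Taking one point of $B$ in each cube of side $ce^{-5R}$ that meets it gives $|\Omega|\le e^{CR}$. This net depends only on $\Gamma$ and $R$, and is regarded as given.

The compatible pairs of an edge are
$$M_{ij}=\{(y,y')\in\Omega^2:\ d(y,s_{ij}y')\le3\sigma\}.$$
Consider the linear program
$$\alpha_R=\min\ \big\langle \pi_{ij}(\Omega^2\setminus M_{ij})\big\rangle .\tag{3}$$
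Its variables are a probability vector $\nu_i$ on $\Omega$ for each node, and a probability vector $\pi_{ij}$ on $\Omega^2$ with marginals $\nu_i$ and $\nu_j$ for each oriented edge. Fix any optimal solution.

**Definition 2 (Lifted Laplacian).** The lifted Laplacian $\mathcal L_R$ is the combinatorial Laplacian on $V\times\Omega$ with quadratic form
$$Q(\psi)=\Big\langle\sum_{(y,y')\in M_{ij}}\pi_{ij}(y,y')\,\|\psi_{i,y}-\psi_{j,y'}\|^2\Big\rangle .$$
We denote by $\lambda_R$ the minimum of $Q$ over all families of real unit vectors $\psi_{i,y}$ such that
$$\psi_{i,y}\perp\psi_{i,y'}\quad\text{whenever } d(y,y')\ge2\rho .\tag{4}$$

This is a semidefinite program for the Gram matrix, and the identity matrix is strictly feasible. By duality, $\lambda_R/(N|\Omega|)$ is the largest value of the least eigenvalue of $\mathcal L_R+\mathcal V$. Here $\mathcal V$ ranges over the traceless symmetric matrices supported on the diagonal and on the pairs in (4).

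> **Algorithm 1: Lifted synchronization**
>
> **Require:** measurements $s_{ij}$, weights $w_{ij}$, and a radius $R\ge1$.
>
> 1. Solve (3), and compute vectors $\psi_{i,y}$ attaining $\lambda_R$.
> 2. Set $p=\rho/|\Omega|$. Let $\theta$ be the level exceeded by a standard Gaussian variable with probability $p$.
> 3. Repeat independent rounds. In each round, draw a standard Gaussian vector $G$ and a uniform $t\in[0,1]$, both common to all nodes. Put $S_i=\{y\in\Omega:G\cdot\psi_{i,y}>\theta\}$. Node $i$ *fires* if $t<\nu_i(S_i)$.
> 4. When $i$ fires for the first time, let $\hat v_i$ be any element of $S_i$.
>
> **Return** $\hat v$ once every node has fired.

Each node fires with probability $p\ge e^{-CR}$ in each round. Hence, for fixed $n$, the expected running time is polynomial in the input size and $e^R$. It is enough to solve both programs within $e^{-2R}$. The distance $d$ is only compared with small thresholds, so it can be evaluated through $\|z^{-1}z'-I\|_F$ at the price of constants.

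## 3. Constraints on the frustration

### 3.1. A Cheeger type inequality

A good potential need not take its values in $B$. We would like to replace it by $v_ih$, where $h$ depends on the region of the graph and neighbors usually use the same $h$. A random dilation achieves this.

Let $P$ be the group of upper triangular complex matrices with positive diagonal, and let $U\subset P$ be the subgroup with unit diagonal. We write $\mathrm{TV}$ for the total variation distance.

**Lemma 1 (Random dilations).** For each $R\ge1$, there is a probability measure $m$ on $P$, supported on $\{\delta\le R/2\}$, such that
$$\mathrm{TV}(bm,m)\le C\delta(b)/R\quad\text{for all } b\in P.$$

The next two statements compare the convex programs with actual potentials.

**Proposition 1 (Relaxation).** Let $v$ be any potential, and let $\epsilon=\mathrm{ups}_{e^{-6R}}(v)$. Then
$$\alpha_R\le\epsilon+C\,\frac{\bar g+e^{-6R}}R,\qquad \lambda_R\le4\epsilon+Ce^{-2R}.$$

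**Proposition 2 (Rounding).** The output of Algorithm 1 satisfies
$$\mathbb E\,\mathrm{ups}_{11e^{-R}}(\hat v)\le2\alpha_R+C\sqrt{R\lambda_R}+4e^{-3R}.$$

The boundary error $\bar g/R$ appears only in $\alpha_R$, whereas the rounding loss $\sqrt R$ affects only $\lambda_R$. This separation gives the main inequality.

**Theorem 1 (Cheeger type inequality).** For every closed $\Gamma\subseteq GL_n(\mathbb C)$, every weighted graph and every $R\ge1$,
$$e^{-6R}\max\Big\{\alpha_R-\frac{C\bar g}R-Ce^{-6R},\ \frac{\lambda_R}4-Ce^{-2R}\Big\}\ \le\ \eta_\Gamma\ \le\ 2\alpha_R+C\sqrt{R\lambda_R}+Ce^{-R}.$$

**Theorem 2 (Worst-case guarantee).** Let $\eta_\Gamma\le\epsilon\le e^{-8}$ and $R=\frac18\log(1/\epsilon)$. Then Algorithm 1 runs in expected time polynomial in the input size and $1/\epsilon$, and
$$\mathbb E\,\eta(\hat v)\le C\Big(\epsilon^{1/9}+\frac{\bar g}{\log(1/\epsilon)}\Big).$$
The same bound holds for the expected fraction of residuals larger than $11\epsilon^{1/8}$.

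If $\epsilon$ is unknown, one can try all integers $R\le\lceil\log N\rceil$ and keep the best output. This takes expected polynomial time and gives the bound with $\epsilon=\max(\eta_\Gamma,1/N)$.

### 3.2. Outliers, rigid motions and ranking

A power law is recovered when the measurements that are not outliers are exact.

**Corollary 1 (Outliers only).** Suppose that $\bar g\le1$ and that some potential satisfies exactly all but a fraction $\epsilon\in(0,1]$ of the measurements. With $R=\epsilon^{-1/3}$, Algorithm 1 gives $\mathbb E\,\eta(\hat v)\le C\epsilon^{1/3}$.

The running time in Corollary 1 is exponential in $\epsilon^{-1/3}$, and polynomial in the input size for each fixed $\epsilon$. It applies in particular to discrete groups such as $SL_n(\mathbb Z)$, where a small enough residual is zero.

A power law also holds when balls in the group have small boundary. We represent $SE(k)$ by the usual matrices of size $k+1$.

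**Corollary 2 (Rigid motions).** Let $\Gamma=SE(k)$ with $k\ge1$, and let $\bar t$ be the mean length of the measured translations. In the setting of Theorem 2,
$$\mathbb E\,\eta(\hat v)\le C(1+\bar t)\,\epsilon^{1/9}.$$

The case $k=1$ is ranking from cardinal comparisons $a_{ij}=-a_{ji}$. Up to constants, the frustration of a score $h\in\mathbb R^N$ is then $\langle\min(1,|a_{ij}-h_i+h_j|)\rangle$. Table 1 summarizes the rates.

| Group | Assumption | Frustration obtained |
|---|---|---|
| any closed $\Gamma$ | $\eta_\Gamma\le\epsilon$ | $\epsilon^{1/9}+\bar g/\log(1/\epsilon)$ |
| $\Gamma\subseteq U(n)$ | $\eta_\Gamma\le\epsilon$ | $\epsilon^{1/9}$ |
| $SE(k)$, cardinal ranking | $\eta_\Gamma\le\epsilon$ | $(1+\bar t)\,\epsilon^{1/9}$ |
| any closed $\Gamma$ | fraction $\epsilon$ of outliers, no noise, $\bar g\le1$ | $\epsilon^{1/3}$ |

*Table 1. Guarantees for Algorithm 1, up to constants depending on $n$.*

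## 4. Optimality of the logarithmic rate

**Theorem 3 (Hardness).** Let $n\ge2$ and $SL_n(\mathbb R)\subseteq\Gamma\subseteq GL_n(\mathbb C)$. There is $c>0$, depending only on $n$, with the following property. Fix $0<\epsilon\le1/2$ and $0<g\le\log(1/\epsilon)$ such that $\epsilon<cg/\log(1/\epsilon)$. Given an unweighted graph with measurements in $SL_n(\mathbb Q)$ of dilation at most $g$, it is NP-hard to distinguish between the following cases.

1. Some potential has all its residuals at most $\epsilon$.
2. Every potential has frustration at least $cg/\log(1/\epsilon)$.

For each fixed $g>0$ and all sufficiently small $\epsilon$, Theorems 2 and 3 match up to a factor depending only on $n$. Taking $g=\log(1/\epsilon)$ shows that no guarantee tending to zero is possible in polynomial time without some control of the dilations, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The first case has no outliers, so the obstruction comes from small noise.

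The reduction uses paths along which small errors are amplified exponentially. Write $x_i=v_i^{-1}$. An edge from $i$ to $j$ has *step* $s$ if $s_{ij}=s$. In that case,
$$x_j=x_i\,s\,f,\qquad r_{ji}=|f|,\qquad r_{ij}=|sfs^{-1}|.\tag{5}$$
The *cost* of a subgraph is the sum of the residuals of its oriented edges.

Fix $\gamma>0$ and an integer $L\ge2$, and put
$$a=\operatorname{diag}\big(e^{\gamma(n-1)},e^{\gamma(n-3)},\dots,e^{-\gamma(n-1)}\big).$$
For $\beta\in GL_n(\mathbb Q)$, let $U_\beta=\beta U\beta^{-1}$. A *$\beta$-slider* is a path with nodes $0,\dots,2L$ in which every edge, oriented towards the middle node, has step $\beta a\beta^{-1}$.

Only finitely many matrices $\beta$ and $u$ will be used below, and they depend only on $n$. The constants are allowed to depend on them, but not on $\gamma$ or $L$.

**Lemma 2 (Slider).**

1. If $u\in U_\beta$ is real and $x_0\in SL_n(\mathbb R)$, then the values $x_0$ and $x_{2L}=x_0u$ extend to the slider, within $SL_n(\mathbb R)$, with all residuals at most $Ce^{-2\gamma(L-1)}$.
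2. If a $GL_n(\mathbb C)$-valued potential has cost $\kappa\le c$ on the slider, then $x_0^{-1}x_{2L}=fuf'$ for some $u\in U_\beta$ and $|f|,|f'|\le C\kappa$.

The second part is a version of shadowing in hyperbolic dynamics [16]. A slider thus behaves like a joint that moves freely along $U_\beta$ and resists other motions. Several such joints produce a device with only two positions. Let $D_t=\operatorname{diag}(t,1/t,1,\dots,1)$.

**Lemma 3 (Switch).** For $t\in\{2,8\}$, there is a graph with terminals $i$ and $j$, made of at most $C$ sliders, with the following properties.

1. If $x_i\in SL_n(\mathbb R)$ and $x_i^{-1}x_j\in\{I,D_t\}$, then these values extend within $SL_n(\mathbb R)$ with all residuals at most $Ce^{-2\gamma(L-1)}$.
2. If a $GL_n(\mathbb C)$-valued potential has cost $\kappa\le c$, then $x_i^{-1}x_j$ is within $C\kappa$ of $I$ or of $D_t$.

We call this graph a *$t$-switch*. Switches can encode graph coloring. Their size is of order $L\approx\log(1/\epsilon)/g$, and a violated switch has a constant cost, which accounts for the rate in Theorem 3.

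## 5. Conclusions

Synchronization over every closed matrix group admits a Cheeger type inequality that involves neither the size nor the spectral gap of the graph. For general invertible measurements, the best rate attainable in polynomial time is $g/\log(1/\epsilon)$, up to constants. The deformation parameter therefore measures the computational price of leaving the unitary setting.

The algorithm is a theoretical one, since its net has $\epsilon^{-O(n^2)}$ points, and the exponent $1/9$ has not been optimized. The lower bound is proved only for groups containing $SL_n(\mathbb R)$. It remains open to classify the other groups according to whether their optimal rate is polynomial or logarithmic.

## Appendix A. Proofs of the main results

**Proof of Lemma 1.** Put $\Theta=R/(8n)$. Let $m$ be the law of $Au$, where $A$ and $u$ are independent and chosen as follows.

- The matrix $A$ is $\operatorname{diag}(e^{t_1},\dots,e^{t_n})$, with independent $t_k$ uniform on $[-(2k+1)\Theta,-2k\Theta]$.
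- The entries of $u\in U$ have a fixed smooth density supported on $\{\delta\le1/8\}$.

Then $\delta(Au)\le3R/8+1/8\le R/2$.

The function $\tau(b)=\mathrm{TV}(bm,m)$ satisfies $\tau(bb')\le\tau(b)+\tau(b')$. A positive diagonal matrix $A'$ shifts the variables $t_k$, so $\tau(A')\le\sum_k|\log A'_{kk}|/\Theta$.

For $u'\in U$, write $u'Au=A(A^{-1}u'A)u$. Since $t_k-t_l\ge\Theta$ for $k<l$, the entries of $A^{-1}u'A-I$ are at most $e^{-\Theta}$ times those of $u'-I$ in absolute value. Left multiplication in $U$ preserves Lebesgue measure, and the density of $u$ is smooth. Hence $\tau(u')\le Ce^{-\Theta}\|u'-I\|$ for $u'$ near $I$.

Every element of $P$ has the form $A'u'$, and $e^{-\Theta}\le1/\Theta$. It follows that $\tau(b)\le C\|b-I\|/R$ for $b\in P$ near $I$.

For general $b$, let $b_t\in P$ be the Cholesky factor defined by $b_tb_t^*=(bb^*)^t$, for $0\le t\le1$. It is a smooth path from $I$ to $b$. Put $Z=b_t^{-1}\dot b_t$. Differentiation gives
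$$Z+Z^*=k\log(bb^*)\,k^*,\qquad k=b_t^{-1}(bb^*)^{t/2},$$
and $k$ is unitary. Since $Z$ is upper triangular with real diagonal,
$$\|Z\|_F\le\|Z+Z^*\|_F\le2\sqrt n\,\delta(b).$$
Subdividing the path and using the subadditivity of $\tau$ gives $\tau(b)\le C\delta(b)/R$. $\square$

**Proof of Proposition 1.** Call $[i,j]$ *good* if $r_{ij}(v)\le e^{-6R}$. The other edges form a fraction $\epsilon$. Put $f_{ij}=s_{ij}v_jv_i^{-1}$. By (1), a good edge satisfies
$$d(y,f_{ij}y)=|y^{-1}f_{ij}y|\le\sigma\quad\text{for all } y\in B.\tag{6}$$

(i) *The linear program.* By Gram–Schmidt, $v_i^{-1}=b_ik_i$ with $b_i\in P$ and $k_i$ unitary. For $z\in P$, define $h(z)=v_l^{-1}$, where $l$ is the smallest index minimizing $\delta(v_lz)$.

Let $z_i$ have law $b_im$. Then $\delta(v_iz_i)=\delta(b_i^{-1}z_i)\le R/2$. With $l$ the index chosen at $z_i$, we obtain
$$\delta(v_ih(z_i))\le\delta(v_iz_i)+\delta(v_lz_i)\le R .$$
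Hence $v_ih(z_i)\in B$. Let $\nu_i$ be the law of $[v_ih(z_i)]$.

For each oriented edge, couple $z_i$ and $z_j$ so that they differ with probability $\mathrm{TV}(b_im,b_jm)$, and let $\pi_{ij}$ be the induced coupling of $\nu_i$ and $\nu_j$. By Lemma 1, this probability is at most $C\delta(b_i^{-1}b_j)/R$. By (1),
$$\delta(b_i^{-1}b_j)=\delta(v_jv_i^{-1})\le\delta(s_{ij})+r_{ij}(v).$$

Suppose that the edge is good and $z_i=z_j$. Put $y=v_ih(z_i)$ and $y'=v_jh(z_i)$. Then $s_{ij}y'=f_{ij}y$, so (6) and left invariance give $d([y],s_{ij}[y'])\le3\sigma$. Thus a good edge contributes at most $C(\delta(s_{ij})+e^{-6R})/R$ to (3). Any other edge contributes at most one. This proves the bound on $\alpha_R$.

(ii) *The lifted Laplacian.* For $z\in GL_n(\mathbb C)$, let $\Phi(z)$ be the function $x\mapsto\max(0,\rho-d(z,x))$, normalized in $L^2$ of left Haar measure. The normalizing factor does not depend on $z$. If $d(z,z')\ge2\rho$, then $\Phi(z)\perp\Phi(z')$.

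Before normalization, the functions centered at $z$ and $z'$ differ by at most $d(z,z')$, on a union of two balls of radius $\rho$. Each is at least $\rho/2$ on a ball of radius $\rho/2$. These balls have comparable volumes, since $\rho\le1$. Therefore
$$\|\Phi(z)-\Phi(z')\|\le C\,d(z,z')/\rho .$$

Set $\psi_{i,y}=\Phi(v_i^{-1}y)$. Condition (4) holds by left invariance. For a good edge and $(y,y')\in M_{ij}$, left multiplication by $s_{ij}v_j$ and (6) give
$$d(v_i^{-1}y,v_j^{-1}y')=d(f_{ij}y,s_{ij}y')\le4\sigma .$$
Whatever the couplings $\pi_{ij}$ are, a good edge thus contributes at most $C\sigma^2/\rho^2=Ce^{-2R}$ to $Q(\psi)$. Any other edge contributes at most $4$. $\square$

**Proof of Proposition 2.** Since $e^{-CR}\le p\le e^{-3}$, we have $1\le\theta\le C\sqrt R$.

We first recall a Gaussian estimate. Let $\psi$ and $\psi'$ be unit vectors at angle $\phi\le\frac\pi2\|\psi-\psi'\|$, and project $G$ on a plane containing them. The projection has norm larger than $\theta$ with probability $e^{-\theta^2/2}$. On each circle, the conditions $G\cdot\psi>\theta$ and $G\cdot\psi'>\theta$ define arcs that differ by a rotation of angle $\phi$. Using $p\ge e^{-\theta^2/2}/(2\theta\sqrt{2\pi})$, we obtain
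$$\mathbb P(G\cdot\psi>\theta\ge G\cdot\psi')\le\frac{\phi}{2\pi}e^{-\theta^2/2}\le2\theta p\,\|\psi-\psi'\|.\tag{7}$$

Fix an edge $[i,j]$. Let $\alpha_{ij}$ and $\lambda_{ij}$ be its terms in $\alpha_R=\langle\alpha_{ij}\rangle$ and $\lambda_R=\langle\lambda_{ij}\rangle$. In one round, put
$$Z=\pi_{ij}\big(M_{ij}\cap(S_i\times S_j)\big)\le\min\{\nu_i(S_i),\nu_j(S_j)\}.$$
By (7) and the Cauchy–Schwarz inequality,
$$\mathbb EZ\ge p\big(1-\alpha_{ij}-2\theta\sqrt{\lambda_{ij}}\big).$$

Call $S_i$ *wide* if its diameter is at least $4\rho$. If $y$ belongs to a wide $S_i$, then some $y''\in S_i$ has $d(y,y'')\ge2\rho$. For each such pair, (4) makes the events $y\in S_i$ and $y''\in S_i$ independent. Hence
$$\mathbb P(i\text{ fires and }S_i\text{ is wide})=\sum_y\nu_i(y)\,\mathbb P(y\in S_i,\ S_i\text{ wide})\le|\Omega|p^2=\rho p .$$

Call the round *successful* if $t<Z$ and neither $S_i$ nor $S_j$ is wide. Its probability is at least $p(1-\xi)$, where
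$$\xi=\alpha_{ij}+2\theta\sqrt{\lambda_{ij}}+2\rho .$$
Both nodes fire in a successful round, and each node fires with probability exactly $p$. So the probability that one of them fires in an unsuccessful round is at most $2p\xi$. Consequently, the first round in which $i$ or $j$ fires is unsuccessful with probability at most $2\xi$.

If that round is successful, it assigns both $\hat v_i$ and $\hat v_j$. Moreover, $S_i\times S_j$ contains a pair of $M_{ij}$, because $Z>0$. Therefore $d(\hat v_i,s_{ij}\hat v_j)\le8\rho+3\sigma\le11\rho$. By (1),
$$r_{ij}(\hat v)\le e^{2R}\,d(\hat v_i,s_{ij}\hat v_j)\le11e^{-R}.$$
Averaging $2\xi$ over the edges, and using $\langle\sqrt{\lambda_{ij}}\rangle\le\sqrt{\lambda_R}$, proves the result. $\square$

**Proof of Theorem 1.** By (2), $\mathrm{ups}_{e^{-6R}}(v)\le e^{6R}\eta(v)$. Inserting this in Proposition 1 and taking the infimum over $v$ gives the lower bound. The upper bound follows from Proposition 2 and (2). $\square$

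**Proof of Theorem 2.** Here $e^{6R}\eta_\Gamma\le e^{-2R}$. Theorem 1 gives $\alpha_R\le C\bar g/R+Ce^{-2R}$ and $\lambda_R\le Ce^{-2R}$. By Proposition 2,
$$\mathbb E\,\mathrm{ups}_{11e^{-R}}(\hat v)\le C\big(\bar g/R+\sqrt R\,e^{-R}\big).$$
Since $e^{-R}=\epsilon^{1/8}$, we have $\sqrt R\,e^{-R}\le C\epsilon^{1/9}$. The bound on $\eta(\hat v)$ follows from (2). $\square$

**Proof of Corollary 1.** Propositions 1 and 2 give
$$\mathbb E\,\eta(\hat v)\le C\big(\epsilon+1/R+\sqrt{R\epsilon}+\sqrt R\,e^{-R}\big),$$
which is at most $C\epsilon^{1/3}$ for $R=\epsilon^{-1/3}$. $\square$

**Proof of Corollary 2.** Let $\mu$ be the law of a rigid motion with uniform rotation and an independent translation, uniform in the ball of radius $e^R-1$. A motion with translation $t$ has dilation at most $\log(1+\|t\|)$, so $\mu$ is supported on $B$.

If $s_{ij}$ has translation $t_{ij}$, then $s_{ij}\mu$ is obtained by shifting the ball by $t_{ij}$. Thus $\mathrm{TV}(s_{ij}\mu,\mu)\le C\|t_{ij}\|e^{-R}$. We can therefore couple $y$ and $y'$, both of law $\mu$, so that $y=s_{ij}y'$ except with this probability.

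The laws of $[y]$ and $([y],[y'])$ are feasible in (3), which gives $\alpha_R\le C\bar t\,e^{-R}$. The rest of the proof of Theorem 2 is unchanged. $\square$

**Proof of Lemma 2.** Put $b=\beta a\beta^{-1}$.

(i) Take $x_k=x_0b^k$ for $k\le L$, and $x_{2L-k}=x_0ub^k$ for $k<L$. Only the edge between $L$ and $L+1$ has nonzero residuals. By (5), they equal $|b^{-L}ub^L|$ and $|b^{-(L-1)}ub^{L-1}|$. Conjugation $u\mapsto a^{-1}ua$ multiplies each entry above the diagonal by a factor at most $e^{-2\gamma}$, which proves the claim.

(ii) Conjugating by $\beta$ changes residuals by a bounded factor, so we may assume that $\beta=I$. We show by induction on $k\le L$ that
$$x_0^{-1}x_k=h_k\,a^k\,u_k,$$
with $h_k$ lower triangular and $u_k\in U$, both close to $I$.

Start from $h_0=u_0=I$. By (5), $x_{k+1}=x_kaf_k$, where $\sum_k|f_k|\le C\kappa$. Put $\tilde u=a^{-1}u_ka$, so that $\|\tilde u-I\|_F\le\|u_k-I\|_F$. Factor $\tilde uf_k=h'u_{k+1}$, with $h'$ lower triangular and $u_{k+1}\in U$. This factorization is smooth in a fixed neighborhood of $I$, and it equals $I\cdot\tilde u$ when $f_k=I$. Hence
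$$\|h'-I\|_F\le C_0|f_k|,\qquad \|u_{k+1}-\tilde u\|_F\le C_0|f_k|,$$
for a constant $C_0$ depending only on $n$.

The required decomposition holds with $h_{k+1}=h_k\,(a^{k+1}h'a^{-k-1})$. This conjugation does not increase the absolute value of any entry of $h'-I$. Consequently,
$$\|u_k-I\|_F\le C_0\sum_{l<k}|f_l|,\qquad \|h_k-I\|_F\le\exp\Big(C_0\sum_{l<k}|f_l|\Big)-1 .$$
For $\kappa\le c$, all the factorizations therefore take place in the fixed neighborhood, and $|h_L|\le C\kappa$.

The same argument from the other end gives $x_{2L}^{-1}x_L=\hat h\,a^L\hat u$, with $\hat u\in U$ and $|\hat h|\le C\kappa$. Thus
$$x_0^{-1}x_{2L}=h_L\,\big(a^Lu_L\hat u^{-1}a^{-L}\big)\,\hat h^{-1},$$
and the middle factor belongs to $U$. $\square$

**Proof of Lemma 3.** Write $D=D_t$, and let $\Pi$ be the plane spanned by the first two standard basis vectors $e_1,e_2$.

*Construction.* Take $q_0\in\{e_1+e_2,\ e_1-e_2,\ e_1+2e_2\}$. The vectors $q_0$ and $(D-I)q_0$ are independent. Hence there is a rational $p_0\in\Pi$ with $p_0^\intercal q_0=1$ and $p_0^\intercal(D-I)q_0=0$. Define
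$$u'=I+(D-I)q_0p_0^\intercal,\qquad u''=u'^{-1}D .\tag{8}$$
Then $D=u'u''$, $p_0^\intercal u'=p_0^\intercal$ and $u''q_0=q_0$. Both matrices have determinant one, preserve $\Pi$ and fix $e_3,\dots,e_n$. They are therefore unipotent.

Let $q\in\{q_0,e_3,\dots,e_n\}$. The matrix $u''$ is upper unitriangular in the basis $(q_0,e_1,e_3,\dots,e_n)$, and remains so when $q$ is moved to the front. This gives a rational $\beta''$ such that $u''\in U_{\beta''}$ and all of $U_{\beta''}$ fixes $q$. If $q=q_0$, then $U_{\beta''}$ also fixes $e_1\wedge e_2$.

Apply the same construction to $u'^\intercal$ and to $p\in\{p_0,e_3,\dots,e_n\}$. The transpose of a conjugate of $U$ is again such a conjugate. We obtain a rational $\beta'$ such that $u'\in U_{\beta'}$ and all of $U_{\beta'}$ fixes the row vector $p^\intercal$. If $p=p_0$, then $U_{\beta'}$ also fixes $(e_1\wedge e_2)^\intercal$.

For each of the $3(n-1)^2$ choices of $(q_0,p,q)$, join $i$ to $j$ by a $\beta'$-slider followed by a $\beta''$-slider. These branches share only their terminals.

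(i) Apply Lemma 2(1) on each branch. Use $u'$ and $u''$ if $x_i^{-1}x_j=D$, and the identity otherwise.

(ii) Put $z=x_i^{-1}x_j$. By Lemma 2(2), each branch gives
$$f_1^{-1}zf_3^{-1}=u_1f_2u_2,\qquad u_1\in U_{\beta'},\quad u_2\in U_{\beta''},\quad |f_1|,|f_2|,|f_3|\le C\kappa .$$
Multiplying by $p^\intercal$ on the left and by $q$ on the right removes $u_1$ and $u_2$. Hence
$$|p^\intercal(z-I)q|\le C\kappa(1+\|z\|).\tag{9}$$
Let $\Delta$ denote the leading $2\times2$ minor. On a branch with $(p,q)=(p_0,q_0)$, the same argument in the second exterior power gives
$$|\Delta(z)-1|\le C\kappa(1+\|z\|)^2.\tag{10}$$

We claim that a complex matrix $Y$ with $p^\intercal Yq=0$ on all branches is a multiple of $D-I$. The three vectors $q_0$ span $\Pi$, and so do the three vectors $p_0$. Therefore $Y$ vanishes outside its leading $2\times2$ block. On that block, $p_0^\intercal Yq_0=0$ says that $q_0$ is an eigenvector of $(D-I)^{-1}Y$. A $2\times2$ matrix with three pairwise independent eigenvectors is scalar, which proves the claim.

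By (9), there is thus $\zeta\in\mathbb C$ such that
$$\|z-I-\zeta(D-I)\|\le C\kappa(1+\|z\|).$$
For $\kappa\le c$, this implies $\|z\|\le C(1+|\zeta|)$. A direct computation gives
$$\Delta\big(I+\zeta(D-I)\big)=1+(t+t^{-1}-2)\,\zeta(1-\zeta).$$
Together with (10), this yields $|\zeta(1-\zeta)|\le C\kappa(1+|\zeta|)^2$. For $\kappa\le c$, it follows first that $|\zeta|\le2$, and then that $\zeta$ is within $C\kappa$ of $0$ or $1$. $\square$

**Proof of Theorem 3.** We use the following theorem of Petrank [17]. There is an absolute $\delta_0>0$ such that it is NP-hard to distinguish 3-colorable graphs $H$ from graphs in which every 3-coloring leaves at least a fraction $\delta_0$ of the edges monochromatic.

*Rods.* Put $D=D_2$, so that $D_8=D^3$. Formula (8), applied to $D_{1/4}$, writes $D^{-2}=u'u''$ with rational matrices satisfying $(u'-I)^2=(u''-I)^2=0$.

A *rod* is a path of $L$ edges with step $I+(u'-I)/L$, followed by $L$ edges with step $I+(u''-I)/L$. The product of its steps is $D^{-2}$, and each step has dilation at most $C/L$. All partial products have dilation at most $C$. By (1) and (5), a potential of cost $\kappa$ on a rod from $i$ to $j$ satisfies $d(x_i^{-1}x_j,D^{-2})\le C\kappa$.

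*The instance.* Start from the nodes of $H$ and an additional node $o$. For each edge $\{k,l\}$ of $H$, add a *block* with new interior nodes, consisting of:

- two 2-switches in series from $o$ to $k$;
- two 2-switches in series from $o$ to $l$;
- a rod, a 2-switch and an 8-switch in series from $k$ to $l$.

Each block has at most $CL$ edges. The first two chains realize the powers $D^0,D^1,D^2$. The third realizes the powers of $D$ with exponents in
$$-2+\{0,1\}+\{0,3\}=\{-2,-1,1,2\}.$$

*The parameters.* The steps of the sliders have dilation at most $C_1\gamma$, where $C_1$ depends only on $n$. Choose $\gamma\in[g/(2C_1),g/C_1]$ with $e^\gamma$ rational, and put $L=\lceil C_2\log(1/\epsilon)/g\rceil$.

Recall that $\epsilon\le1/2$ and $g\le\log(1/\epsilon)$. If $C_2$ is large enough in terms of $n$, then $L\ge2$, the steps of the rods have dilation at most $g$, and the residual bound of Lemma 3(1) is at most $\epsilon$. Also $L\le2C_2\log(1/\epsilon)/g$. All measurements lie in a finite subset of $SL_n(\mathbb Q)$ independent of $H$, and the construction takes polynomial time.

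*Completeness.* Given a proper coloring $\chi$ of $H$ with values in $\{0,1,2\}$, set $x_o=I$ and $x_k=D^{\chi(k)}$. By Lemma 3(1), these values extend to every block, within $SL_n(\mathbb R)$, with all residuals at most $\epsilon$.

*Soundness.* Take any $GL_n(\mathbb C)$-valued potential. Color each node $k$ of $H$ by the exponent $\chi(k)\in\{0,1,2\}$ for which $D^{\chi(k)}$ is closest to $x_o^{-1}x_k$.

Suppose that the block of $\{k,l\}$ has cost $\kappa\le\kappa_0$, where $\kappa_0<1$ is a small constant depending only on $n$. By Lemma 3(2), the matrix $x_k^{-1}x_l$ is within $C\kappa$ of $D^{\chi(l)-\chi(k)}$. It is also within $C\kappa$ of a power of $D$ with exponent in $\{\pm1,\pm2\}$. Hence $\chi(k)\ne\chi(l)$.

The block of a monochromatic edge therefore has cost larger than $\kappa_0$. Since $\kappa_0<1$, the sum of its truncated residuals is also larger than $\kappa_0$. If every coloring leaves a fraction $\delta_0$ of the edges monochromatic, we conclude that
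$$\eta(v)\ge\frac{\delta_0\kappa_0}{CL}\ge\frac{cg}{\log(1/\epsilon)}.\qquad\square$$
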